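# Some PAC-Bayesian Theorems by Averaging over Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of McAllester's original PAC-Bayesian theorems, which bound the average loss of every measurable set of concepts under an arbitrary prior. The event that a concept deviates by more than $t$ is weighted by the reciprocal of its probability bound and averaged over $t \in [0,1]$. One application of Markov's inequality then finishes the proof. The passage from single concepts to sets needs no moment calculation, no Jensen or Donsker–Varadhan inequality, and no discretization. The same argument covers the realizable and unrealizable cases, and in both it yields $\ln m$ in place of the original $2\ln m$.

## 1 INTRODUCTION

A fixed concept is unlikely to look much better on a random sample than it really is. A learning algorithm, however, chooses its output after seeing the sample, so its guarantee must cover all possible outputs at once. McAllester [6] gave two such guarantees for algorithms that output a set of concepts. The first concerns sets consistent with the sample. The second concerns arbitrary sets and arbitrary bounded losses. He derived both from tail bounds for single concepts by means of a quantifier reversal lemma. That derivation involves a comparison with the uniform distribution, a fractional moment, and two applications of Markov's inequality.

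Later proofs are shorter, and most follow one plan, surveyed by Alquier [1]. They bound an exponential moment of the deviation, apply Markov's inequality, and use convexity to move an average into the exponent. If the exponent is linear in the deviation, the best coefficient depends on the output, which calls for a union bound over a grid of coefficients [4]. If it is nonlinear, the moment needs an estimate of its own. This comes either from binomial sums, as in Seeger [11] and Maurer [9], or from integrating a tail bound, as in McAllester [8] and Shalev-Shwartz and Ben-David [12, Chapter 31]. The last route is the simplest earlier proof of the second theorem known to us. Section 5 compares it step by step with the proof given here, which drops both the moment estimate and the convexity step.

The ingredients of our proof have precedents. Exchanging the expectations over concepts and samples before applying Markov's inequality is already in [6]. The closest work in spirit is Occam's hammer of Blanchard and Fleuret [2], which also uses only tail bounds. It places a second prior on the size of the output and uses an integration by parts to control a randomly drawn concept. The quantity we average is an e-value in the sense of Vovk and Wang [13], namely a mixture of indicators divided by their probability bounds. Bounding an average over a set by a threshold plus a scaled excess is familiar from Rockafellar and Uryasev [10]. Our inequality (2) is a crude form of Young's inequality, another form of which Chu and Raginsky [3] use to obtain PAC-Bayesian bounds with larger constants. What we contribute is the observation that the uniform mixture over thresholds gives both of McAllester's theorems by direct substitution.

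## 2 NOTATIONAL CONVENTIONS

We keep the notation of [6]. The prior $P$ is a probability measure on an arbitrary measurable space of concepts, and $E_c$ is expectation under $P$. The letter $U$ always denotes a measurable set of concepts with $P(U)>0$, and $E_{c\in U}$ is expectation under $P$ conditioned on $U$. A sample $S$ consists of $m \geq 1$ independent instances from an arbitrary distribution. We write $P_S$ and $E_S$ for probability and expectation over the sample, $E_x$ for expectation over one instance, and $I[\Phi]$ for the indicator of $\Phi$.

Losses, including the indicator of disagreement with a target, are jointly measurable in the concept and the instance. Integrals are exchanged only when the integrand is nonnegative. We take $0<\delta<1$, since the theorems are vacuous for $\delta\geq 1$.

## 3 THE TWO PAC-BAYESIAN THEOREMS

We treat the realizable case first and the unrealizable case second. Each begins with a classical statement about one fixed concept. These two statements are also the starting point of [6], and we recall their standard proofs so that nothing rests on a citation.

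Fix a target concept. Let $\epsilon(c)$ be the probability that $c$ disagrees with the target on a random instance, and let $\epsilon(U)=E_{c\in U}\,\epsilon(c)$. Write $C(S)$ for the set of concepts that make no error on $S$.

**Preliminary Theorem 1** *For each concept $c$ and each $t\geq 0$,*

$$P_S\big(c\in C(S)\ \text{ and }\ \epsilon(c)>t\big)\leq e^{-mt}.$$

If $\epsilon(c)\leq t$ the event is empty. Otherwise its probability is $(1-\epsilon(c))^m\leq e^{-mt}$.

The corresponding statement for sets is theorem 1 of [6], with $2\ln m$ reduced to $\ln m$.

**Theorem 1** *With probability at least $1-\delta$ over $S$, every $U\subseteq C(S)$ satisfies*

$$\epsilon(U)\leq\frac{\ln\frac{1}{P(U)}+\ln\frac1\delta+\ln m+1}{m}.$$

Both theorems are instances of the following lemma, which is proved in section 4.

**Threshold Averaging Lemma:** *Let $f(c,S)\in[-1,1]$ be jointly measurable, and let $w$ be a positive nondecreasing function on $[0,\infty)$. Suppose that for each $c$ and each $t\geq0$,*

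$$P_S\big(f(c,S)>t\big)\leq\frac{1}{w(t)}.$$

*Then with probability at least $1-\delta$ over $S$, every $U$ and every $r\geq 0$ satisfy*

$$E_{c\in U}\,f(c,S)\leq r+\frac{1}{\delta\,P(U)\,w(r)}.$$

The conclusion holds for all $r$ at once, so $r$ may depend on $U$. In both applications we choose $r \geq 0$ with $w(r)=\frac{m}{\delta P(U)}$, which makes the right side $r+\frac1m$.

To prove theorem 1, take

$$f(c,S)=\epsilon(c)\,I[c\in C(S)],\qquad w(t)=e^{mt},\qquad r=\frac1m\ln\frac{m}{\delta P(U)}.$$

The hypothesis of the lemma is preliminary theorem 1. For $U\subseteq C(S)$ the conclusion reads $\epsilon(U)\leq r+\frac1m$, as required.

We turn to the unrealizable case, in which there is only a loss $l(c,x)\in[0,1]$. Put $\bar l(c)=E_x\,l(c,x)$ and $\hat l(c,S)=\frac1m\sum_{x\in S}l(c,x)$. Their averages under $E_{c\in U}$ are written $\bar l(U)$ and $\hat l(U,S)$. The statement for one concept is Hoeffding's inequality [5].

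**Preliminary Theorem 2** *For each concept $c$ and each $t\geq0$,*

$$P_S\big(\bar l(c)-\hat l(c,S)>t\big)\leq e^{-2mt^2}.$$

Let $Y=\bar l(c)-l(c,x)$ and $\psi(\lambda)=\ln E_x\,e^{\lambda Y}$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(\lambda)$ is the variance of $Y$ when instances are reweighted in proportion to $e^{\lambda Y}$. It is at most $\frac14$ because $Y$ lies in an interval of length 1. Hence $\psi(\lambda)\leq\lambda^2/8$. By independence and Markov's inequality, the probability in question is at most $e^{m(\lambda^2/8-\lambda t)}$ for any $\lambda\geq0$. Take $\lambda=4t$.

The statement for sets is theorem 2 of [6], again with $2\ln m$ reduced to $\ln m$.

**Theorem 2** *With probability at least $1-\delta$ over $S$, every $U$ satisfies*

$$\bar l(U)\leq\hat l(U,S)+\sqrt{\frac{\ln\frac1{P(U)}+\ln\frac1\delta+\ln m}{2m}}+\frac1m.$$

To prove theorem 2, take

$$f(c,S)=\bar l(c)-\hat l(c,S),\qquad w(t)=e^{2mt^2},\qquad r=\sqrt{\frac{1}{2m}\ln\frac{m}{\delta P(U)}}.$$

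The hypothesis of the lemma is preliminary theorem 2. The conclusion reads $\bar l(U)-\hat l(U,S)\leq r+\frac1m$, as required.

## 4 THE THRESHOLD AVERAGING LEMMA

Define

$$W(c,S)=\int_0^1 w(t)\,I[f(c,S)>t]\,dt.$$

By hypothesis the integrand has mean at most 1 over $S$, so $E_SE_c\,W(c,S)\leq1$. By Markov's inequality, with probability at least $1-\delta$,

$$E_c\,W(c,S)\leq\frac1\delta. \tag{1}$$

Let $r\geq0$. The integrand is nonnegative, and it is at least $w(r)$ for $r\leq t<f(c,S)$. This interval is empty or contained in $[0,1]$, so

$$f(c,S)\leq r+\frac{W(c,S)}{w(r)}. \tag{2}$$

Now average (2) over $c\in U$. Since $W\geq0$, inequality (1) gives $E_{c\in U}\,W(c,S)\leq\frac{1}{\delta P(U)}$, and the lemma is proved.

## 5 DISCUSSION

To see what has been saved, consider the proof of theorem 2 along the lines of [8, 12]. We shorten it as far as we can by specializing to sets, which makes the Donsker–Varadhan inequality unnecessary. Put $f=\bar l-\hat l$ and $g(z)=e^{2m\max(z,0)^2}$. After Hoeffding's inequality, five steps remain.

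1. Convert the tail bound for $f$ into one for $g(f)$, and estimate the moment:
$$E_S\,g(f)=1+\int_1^{e^{2m}}P_S\big(g(f)>u\big)\,du\leq1+\int_1^{e^{2m}}\frac{du}{u}=2m+1.$$
2. Exchange expectations and apply Markov's inequality.
3. Restrict to $U$, at the cost of a factor $1/P(U)$.
4. Check that $g$ is convex, apply Jensen's inequality, and invert $g$.
5. Use $2m+1\leq m^2$ for $m\geq3$, and treat $m\leq 2$ separately.

Our proof keeps steps 2 and 3. Step 1 disappears, because $W$ is an average of quantities whose means are at most 1 by hypothesis. Step 4 is replaced by (2), which says only that a rectangle fits under a nondecreasing curve. Step 5 disappears as well. The form of $w$ plays no part in section 4, which is why one argument proves both theorems.

The gain lies in theorem 2 and in the common treatment of the two cases. Theorem 1 alone has a folklore proof of about the same length as ours, which applies steps 2 to 4 to $e^{m\epsilon(c)}I[c\in C(S)]$. That proof needs Jensen's inequality, but it removes the terms $\ln m+1$ from the bound. Numerically sharper forms of theorem 2 are also known [9], so the improvement in constants is only over [6].

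The simplicity does not depend on restricting attention to sets. The question of general posteriors, raised at the end of [6] and answered in [7], is also handled by (1) and (2). Take $f$ and $w$ as in theorem 2, and fix a sample satisfying (1). Let $Q$ be any probability measure on concepts with density $q$ relative to $P$, and write $\mathrm{KL}(Q\|P)=E_Q\ln q$. Much as in [3], let the threshold depend on the concept, defining $r(c)\geq0$ by $w(r(c))=1+mq(c)/\delta$. Since $q/w(r)\leq\delta/m$, averaging (2) under $Q$ gives $E_Q f\leq E_Q\,r+\frac1m$. Jensen's inequality is needed only to express this through the divergence. Using $E_Q(1/q)\leq1$, we have

$$2m\,(E_Q\,r)^2\leq E_Q\ln\Big(1+\frac{mq}{\delta}\Big)=\mathrm{KL}(Q\|P)+E_Q\ln\Big(\frac1q+\frac m\delta\Big)\leq \mathrm{KL}(Q\|P)+\ln\Big(1+\frac m\delta\Big).$$

So with probability at least $1-\delta$, all such $Q$ satisfy

$$E_Q\,\bar l(c)\leq E_Q\,\hat l(c,S)+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(1+\frac m\delta)}{2m}}+\frac1m.$$
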